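# Recovering a block-structured activation with a single ternary search

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Balakrishnan, Kolar, Rinaldo and Singh on locating a contiguous block of positive entries from adaptive linear measurements in Gaussian noise. The matrix is $d_1\times d_2$, and the block has known size $k_1\times k_2$ with $k_j\le d_j/2$. We replace their multi-stage estimator by one ternary search, whose analysis reduces to summing geometric series, and we obtain both terms of the lower bound from one lemma. The argument also removes the logarithmic gap in their theorem. With $n\ge\log(d_1d_2)$ measurements of at most unit energy, the signal-to-noise ratio needed for exact recovery with error probability $\alpha\le 1/4$ is, up to universal constants,
$$\sqrt{\frac{\log(1/\alpha)}{n}}\;\max\left(\frac{\sqrt{d_1d_2}}{k_1k_2},\ \frac1{\sqrt{\min(k_1,k_2)}}\right).$$

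## 1. Introduction

In compressive sensing, an experimenter who chooses each measurement after seeing the earlier ones can concentrate on the region where the signal appears to be. For unstructured sparse vectors this gains little. Balakrishnan, Kolar, Rinaldo and Singh [3] showed that it gains a great deal when the signal is a contiguous block in a matrix. Their central result, Theorem 3 of [3], determines up to logarithmic factors how strong such a block must be for an adaptive procedure to locate it exactly.

Their proof treats coarse and fine localization as separate problems. A compressive binary search is run on each of four shifted tilings of the matrix. The four outputs are merged and scanned for an active column, the edge of the block is found by testing single columns, and the last two stages are repeated for rows. The lower bound has two divergence calculations, one of which rests on an operator norm estimate for a prior on overlapping blocks.

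### 1.1. Our contributions

We show that one test suffices at every scale. Guess the position of the block, and measure a strip of rows below the guessed block minus a strip above it. If the guess is close, the true block touches neither strip and the mean is zero. Otherwise it touches exactly one, and the sign of the mean says which way to move the guess.

The strips have height proportional to the current uncertainty. When they are taller than the block, they waste energy on empty rows. When they are shorter, they collect only part of the signal. The test therefore weakens geometrically on both sides of the scale of the block, and its total cost is controlled by the coarsest and finest scales. These give the two terms of the rate.

This yields Theorem 1 below, which contains both bounds of [3, Theorem 3] under the same sample size condition. The upper bound is attained by a different estimator from theirs, and it needs neither their extra logarithmic factors nor any divisibility assumptions. We use no result of [3], and we do not revisit its theorems on detection and passive sensing.

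Section 2 fixes the model and reviews earlier work. Section 3 gives the estimator and the theorem, and Section 4 gives the proof, using three short lemmas verified in the Appendix. Section 5 comments on the assumptions.

**Notation:** We write $[d]=\{1,\dots,d\}$, and $\mathbf 1_A$ for the indicator matrix of a set $A$ of entries. The trace inner product and Frobenius norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Logarithms are natural.

## 2. Background and problem setup

### 2.1. The measurement model

Fix integers $1\le k_j\le d_j/2$ for $j=1,2$, and put $D=d_1d_2$ and $K=k_1k_2$. A *block* with *corner* $(a_1,a_2)$ is a set
$$\{a_1,\dots,a_1+k_1-1\}\times\{a_2,\dots,a_2+k_2-1\}\subseteq[d_1]\times[d_2].$$
For $\theta>0$, let $\mathcal S(\theta)$ be the class of $d_1\times d_2$ matrices that are at least $\theta$ on some block and zero elsewhere. The nonzero entries may be unequal and arbitrarily large. For an unknown $\Theta^*\in\mathcal S(\theta)$ with support $B^*$, we observe
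$$y_i=\langle\Theta^*,X_i\rangle+\varepsilon_i,\qquad i\in[n],$$
where the $\varepsilon_i$ are independent $N(0,\sigma^2)$. Each $X_i$ may depend on the earlier data and on independent randomness.

The energy constraint is $\mathbb E\|X_i\|^2\le1$, whatever matrix is being measured. Our own procedures satisfy $\|X_i\|\le 1$ always.

### 2.2. Support recovery

A procedure consists of a measurement scheme and an estimator $\widehat B$. Its risk is
$$\sup_{\Theta^*\in\mathcal S(\theta)}\mathbb P_{\Theta^*}(\widehat B\ne B^*).$$
Our bounds are expressed through
$$\Lambda=\max\left(\frac{\sqrt D}{K},\ \frac1{\sqrt{\min(k_1,k_2)}}\right),\qquad L(\alpha)=\log\frac1{4\alpha(1-\alpha)}.$$

### 2.3. Related work

Theorem 3 of [3] makes two assertions for $0<\alpha\le1/4$, with universal constants $C_1,C_2$. Every procedure has risk at least $\alpha$ if
$$\theta/\sigma<C_1(1-2\alpha)\Lambda/\sqrt n, \tag{2.1}$$
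and risk at most $\alpha$ is attained if $n\ge\log D$ and
$$\frac\theta\sigma\ge C_2\sqrt{\frac{\log(1/\alpha)}n}\,\max\left(\frac{\sqrt D}K,\ \sqrt{\frac{\log\max(k_1,k_2)\,\log\log K}{\min(k_1,k_2)}}\right). \tag{2.2}$$

For a single nonzero entry, Davenport and Arias-Castro [6] analyzed compressive binary search. Malloy and Nowak [10] made it rate optimal by allocating measurements so that the error probabilities of the steps are summable, and our allocation is a variant of their idea. Procedures with a search phase followed by a refinement phase are given by Castro and Tánczos [5] for intervals and other structures, and by Krishnamurthy et al. [9] for clusters in graphs.

Letting the branches of a search overlap, so that borderline decisions do no harm, is a known device. It appears in sparse Fourier algorithms [8, 11], and Buyukkalayci et al. [4] use it to locate a target in the plane. What we add is the two-strip test and the observation that it can be used from the scale of the matrix down to a single row.

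Our lower bound uses the averaging of divergences from a reference signal found in [1, 2, 6], combined with a standard form of Fano's argument (see [7]). The pair of adjacent blocks in its second construction is taken from [3].

## 3. Main results

The search maintains real centres $c_1,c_2$ and radii $r_1,r_2$. We call this state *valid* if the corner of $B^*$ satisfies $|a_j-c_j|\le r_j$ for $j=1,2$.

A *row step* uses the sets
$$\begin{aligned}
I_-&=\{i\in[d_1]:\ -r_1\le i-c_1<-0.3\,r_1\},\\
I_+&=\{i\in[d_1]:\ 0.3\,r_1<i-(k_1-1)-c_1\le r_1\},\\
J&=\{j\in[d_2]:\ c_2-r_2\le j\le c_2+r_2+k_2-1\}.
\end{aligned}$$
With $h=\min(d_2,\,k_2+2r_2)$, its sensing matrix and its *gap* are
$$X=\frac{\mathbf 1_{I_+\times J}-\mathbf 1_{I_-\times J}}{2\sqrt{r_1h}},\qquad \gamma=\frac{k_2\min(k_1,r_1)}{40\sqrt{r_1h}}. \tag{3.1}$$
A *column step* is the same with the two coordinates exchanged.

> **Algorithm 1.** Start with $c_j=r_j=d_j/2$ for $j=1,2$. While some radius is at least $1/2$, perform step $s=1,2,\dots$ as follows.
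>
> 1. Among the $j$ with $r_j\ge1/2$, choose the one with the largest $r_j/k_j$, preferring $j=1$ in a tie. Take a row step if $j=1$ and a column step if $j=2$, and call its gap $\gamma_s$.
> 2. Measure $m_s$ times with its sensing matrix, and let $\bar y$ be the average outcome.
> 3. If $|\bar y|>\theta\gamma_s/2$, add $0.65\,r_j\operatorname{sign}(\bar y)$ to $c_j$.
> 4. Replace $r_j$ by $0.35\,r_j$.
>
> Output a block whose corner is nearest to $(c_1,c_2)$.

The radii do not depend on the data. Hence the number of steps $T$ and the gaps $\gamma_1,\dots,\gamma_T$ are known in advance. For $n>T$ we set
$$W=\sum_{s=1}^T\frac1{\gamma_s},\qquad p_s=\frac1{W\gamma_s},\qquad m_s=\lceil(n-T)p_s\rceil. \tag{3.2}$$
Since $\sum_sp_s=1$, at most $n$ measurements are used.

**Theorem 1.** *In the model of Section 2.1, the following hold.*

1. *If $0<\alpha<1/2$ and*
$$\frac\theta\sigma\le\frac\Lambda2\sqrt{\frac{L(\alpha)}n},$$
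*then every adaptive procedure with $n$ measurements has risk at least $\alpha$.*

2. *There is a universal constant $C$ such that, if $0<\alpha\le1/4$, $n\ge\log D$ and*
$$\frac\theta\sigma\ge C\Lambda\sqrt{\frac{\log(1/\alpha)}n}, \tag{3.3}$$
*then a ternary search with at most $n$ measurements has risk at most $\alpha$. The search is Algorithm 1 when $n\ge100$, and the one-dimensional version in Section 4 when $n<100$.*

**Remarks:**

- Part 1 implies the lower bound (2.1) with $C_1=1/2$, because $L(\alpha)=-\log\big(1-(1-2\alpha)^2\big)\ge(1-2\alpha)^2$.

- Part 2 implies the upper bound (2.2) with $C_2=2C$. If $K\ge16$, then $\log\max(k_1,k_2)$ and $\log\log K$ both exceed $1$. If $K\le15$, then $\sqrt D/K\ge2/\sqrt K>1/2$, so $\Lambda\le2\sqrt D/K$.

- The two parts match up to constants, uniformly in $\alpha\le1/4$. On this range $4\alpha^{4/5}(1-\alpha)\le3\cdot4^{-4/5}<1$, which gives $L(\alpha)\ge\frac15\log(1/\alpha)$.

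- The true signal strength need not be known. The classes $\mathcal S(\theta)$ are nested, so one may run the search with the value of $\theta$ that gives equality in (3.3).

- We have not optimized $C$. The proof gives $C=12800$ for $n\ge100$. For $n<100$, where only finitely many matrix sizes occur, we settle for a far larger constant.

## 4. Proofs of main results

We use only textbook facts: the chain rule, joint convexity and data processing inequality for the Kullback–Leibler divergence, and the bound
$$\mathbb P(|Z|\ge x)\le e^{-x^2/2},\qquad Z\sim N(0,1),\ x\ge0. \tag{4.1}$$

### 4.1. Proof of Theorem 1

**Proof of the lower bound:** Both terms of $\Lambda$ come from families of blocks that are disjoint outside a common core.

**Lemma 1.** *Let $S,A_1,\dots,A_M$ be pairwise disjoint sets, with $M\ge2$ and $|A_j|=m\ge1$, such that each $B_j=S\cup A_j$ is a block. If $0<\alpha<1/2$ and*
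$$\frac{\theta^2}{\sigma^2}\le\frac Mm\cdot\frac{L(\alpha)}n,$$
*then every procedure has risk at least $\alpha$.*

*Construction 1:* Take $S=\emptyset$ and $M=\lfloor d_1/k_1\rfloor\lfloor d_2/k_2\rfloor\ge4$ disjoint blocks. Then $m=K$ and $M/m\ge D/(4K^2)$.

*Construction 2:* By symmetry suppose $k_1\le k_2$. Take the blocks with corners $(1,1)$ and $(1,2)$, and let $S$ be their intersection. Then $M/m=2/k_1$.

One of these families has $M/m\ge\Lambda^2/4$, and part 1 follows.

**Proof of the upper bound:** The first lemma below says that a step succeeds whenever its noise is less than half the guaranteed signal. The second bounds the length and total cost of the search.

**Lemma 2.** *Every sensing matrix of Algorithm 1 has norm at most $1$. If the state is valid before step $s$, and the average noise $\bar\varepsilon_s$ in that step satisfies $|\bar\varepsilon_s|<\theta\gamma_s/2$, then the state is valid after step $s$.*

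**Lemma 3.** *We have $T\le0.96\log D+2$ and $W\le640\Lambda$.*

*The case $n\ge100$.* Since $n\ge\log D$, Lemma 3 gives $n-T\ge0.04n-2\ge n/50$. Thus (3.3) with $C\ge20\cdot640$ yields
$$\lambda:=\frac{(n-T)\theta^2}{8\sigma^2W^2}\ge\log\frac1\alpha>1.$$
The initial state is valid. If the final state is valid, then $|a_j-c_j|<1/2$ for both $j$ and the output is $B^*$.

The $m_s$ are deterministic, so $\bar\varepsilon_s\sim N(0,\sigma^2/m_s)$. Lemma 2, (4.1) and (3.2) give
$$\mathbb P(\widehat B\ne B^*)\le\sum_s\exp\left(-\frac{m_s\theta^2\gamma_s^2}{8\sigma^2}\right)\le\sum_se^{-\lambda/p_s}\le\sum_sp_se^{-\lambda}\le\alpha.$$
The third inequality holds because $e^{\lambda(1/p-1)}\ge e^{1/p-1}\ge1/p$ for $0<p\le1$.

*The case $n<100$.* Now $D\le e^{100}$, so a crude version of the same test is enough. Stack the columns of $\Theta^*$ into a vector. Its first nonzero position $b$ determines $B^*$. Its last nonzero position is $b+w$, where $w=k_1-1+(k_2-1)d_1$ is known.

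Begin with the interval of candidates $[3^n]$, which contains $b$ because $3^n\ge D$. If the middle third of the current interval is $\{u,\dots,v\}$, measure once with the vector in $\mathbb R^D$ equal to $-D^{-1/2}$ at positions less than $u$, to $D^{-1/2}$ at positions greater than $v+w$, and to zero elsewhere. The mean is at most $-\theta/\sqrt D$ if $b<u$, zero if $u\le b\le v$, and at least $\theta/\sqrt D$ if $b>v$. Keep the third indicated by comparing the outcome with $\pm\theta/(2\sqrt D)$.

After $n$ steps only $b$ remains, unless some $|\varepsilon_i|\ge\theta/(2\sqrt D)$. Since $\Lambda^2\ge1/D$, the risk is at most
$$n\exp\left(-\frac{\theta^2}{8\sigma^2D}\right)\le n\,\alpha^{C^2/(8nD^2)}\le100\,\alpha^5\le\alpha$$
once $C\ge64e^{100}$. This proves part 2. ∎

## 5. Extensions and discussion

The contraction factor $0.35$ was chosen to lie between $1/3$ and $1/e$. Being above $1/3$ makes the three branches overlap, which provides the gap. Being below $1/e$ lets the search fit within $\log D$ measurements when $D$ is large.

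One could read the energy constraint more weakly, imposing $\mathbb E\|X_i\|^2\le1$ only under signals in $\mathcal S(\theta)$. The bound (2.1) still holds under this reading. Stop any such scheme just before its total energy would exceed $8n$. By Markov's inequality this adds at most $1/8$ to the risk. The proof of Lemma 1 uses only the total energy, so part 1 applies to the stopped scheme with $8n$ in place of $n$ and $\alpha=3/8$. As $L(3/8)\ge1/16$, the original scheme has risk at least $1/4$ whenever $\theta/\sigma\le\Lambda/(23\sqrt n)$.

The search relies on the positivity of the signal and on knowing $k_1$ and $k_2$, as does Theorem 3 of [3]. We make no claim for signals of mixed sign or blocks of unknown size.

## Appendix A: Additional technical results

### A.1. Proof of Lemma 1

Fix a procedure. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the data under $\theta\mathbf 1_S$ and $\theta\mathbf 1_{B_j}$. The rule for choosing $X_i$ from the past is the same under every law, so only the Gaussian outcomes contribute to the chain rule. Hence
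$$\frac1M\sum_{j=1}^M\mathrm{KL}(\mathbb P_0,\mathbb P_j)=\frac{\theta^2}{2\sigma^2M}\sum_{i=1}^n\mathbb E_0\sum_{j=1}^M\langle\mathbf 1_{A_j},X_i\rangle^2\le\frac{nm\theta^2}{2\sigma^2M}\le\frac{L(\alpha)}2.$$
Here we used $\sum_j\langle\mathbf 1_{A_j},X\rangle^2\le m\|X\|^2$, which is Cauchy–Schwarz on each of the disjoint sets $A_j$.

Let $p$ and $q$ be the averages over $j$ of $\mathbb P_0(\widehat B\ne B_j)$ and $\mathbb P_j(\widehat B\ne B_j)$ respectively. The $B_j$ are distinct, so $p\ge1-1/M\ge1/2$. If the risk were less than $\alpha$, then $q<\alpha$. Writing $\mathrm{kl}$ for the divergence between Bernoulli laws, data processing and convexity would give
$$\frac1M\sum_{j=1}^M\mathrm{KL}(\mathbb P_0,\mathbb P_j)\ge\mathrm{kl}(p,q)>\mathrm{kl}(1/2,\alpha)=\frac{L(\alpha)}2,$$
a contradiction. ∎

### A.2. Proof of Lemma 2

By symmetry consider a row step, and write $r=r_1\ge1/2$. The sets $I_+$ and $I_-$ are disjoint, each has at most $\lceil0.7r\rceil\le2r$ elements, and $|J|\le h$. So $\|X\|\le1$.

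Suppose the state is valid, and put $\delta=a_1-c_1\in[-r,r]$ and $\mu=\langle\Theta^*,X\rangle$. All $k_2$ columns of $B^*$ lie in $J$. For integers $0\le t<k_1$,
$$a_1+t\in I_-\iff t<-\delta-0.3r,\qquad a_1+k_1-1-t\in I_+\iff t<\delta-0.3r.$$
This has two consequences.

- If $|\delta|\le0.3r$, the block meets neither strip and $\mu=0$.
- If $|\delta|>0.3r$, the block meets only one strip, in $\min(k_1,\lceil|\delta|-0.3r\rceil)$ rows, and $\mu$ has the sign of $\delta$. When $|\delta|\ge0.35r$, the number of rows is at least $\min(k_1,r)/20$, so $|\mu|\ge\theta\gamma_s$.

Now assume $|\bar y-\mu|<\theta\gamma_s/2$. If the centre stays, then $|\mu|<\theta\gamma_s$, so $|\delta|<0.35r$. If it moves, then $\mu$ is nonzero and has the sign of $\bar y$. In that case $\delta\operatorname{sign}(\bar y)\in(0.3r,r]$, which is within $0.35r$ of $0.65r$. In both cases the new state is valid. ∎

### A.3. Proof of Lemma 3

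The values of $r_1$ at the row steps are the terms of the sequence $0.35^t\,d_1/2$, $t\ge0$, that are at least $1/2$. Since $1/\log(1/0.35)<0.96$, there are at most $0.96\log d_1+1$ of them. Adding the column steps gives the bound on $T$.

Consider a row step. If $r_1>k_1$, we use $h\le d_2$. If $r_1\le k_1$, the selection rule forces $r_2<1/2$ or $r_2/k_2\le r_1/k_1$, so $r_2\le k_2$ and $h\le3k_2$. In both cases (3.1) gives
$$\frac1\gamma\le40\left(\frac{\sqrt{r_1d_2}}K+\sqrt{\frac3{r_1k_2}}\right).$$
Over the row steps, each of the two terms runs through a geometric progression. Its sum is at most $(1-\sqrt{0.35})^{-1}<2.5$ times its largest value. As $1/2\le r_1\le d_1/2$, the row steps contribute at most
$$100\left(\frac{\sqrt{D/2}}K+\sqrt{\frac6{k_2}}\right)\le320\Lambda$$
to $W$. The same bound holds for the column steps. ∎
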